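# The Limits of Caching for Split-and-Recombine Reasoning in a Peer-to-Peer Setting

Claude

*Autonomous unpublished manuscript*

## Abstract

The algorithm DeCA finds consequences in a network of propositional theories by splitting clauses into literals, sending each literal with its history, and recombining the results. We study how much can be gained by reusing results. We grant perfect search control and a free global cache, but each clause that is split must still follow from a single peer. Suppose first that stored results are looked up by the literal that produced them. We construct networks of $n$ constant-size peers whose only answer takes $O(n)$ resolution steps but at least $2^{\sqrt{2n}-2}$ recombinations. Thus connection tableaux with arbitrary sharing of subproofs are exponentially weaker than resolution. With the same caches, one answer costs $N^{\Theta(k)}$ in the worst case on trees of $N$ peers that share at most $k\ge 6$ variables each and satisfy DeCA's path condition. Finally, we allow lookup by any part of the history, and the splitting of any local clause that the history shortens. We then prove a lower bound of $n^{\Omega(\log n/\log\log n)}$ on networks with polynomial-size resolution proofs.

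## 1. Introduction

In a peer-to-peer inference system, a propositional theory is spread over peers, none of which knows the whole. Adjiman, Chatalic, Goasdoué, Rousset, and Simon (2006) designed the algorithm DeCA for this setting. A peer that receives a literal derives local consequences and splits them into literals. It sends these literals to its neighbours and recombines what comes back. Each message carries the history of its branch, and a branch is closed when it contradicts that history. DeCA is the query engine of the Somewhere system, and was tested on networks of 1000 peers.

DeCA often repeats work, since it stores consequences separately for each literal and each history. The natural improvement is to record which part of the history a result depends on, and to reuse the result whenever that part occurs again. This can save an exponential factor, and it takes the algorithm beyond the reach of lower bounds for tree-like proofs (Proposition 1). In this paper we ask whether it makes splitting competitive with the forwarding of derived clauses, as used in partition-based reasoning.

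Our main contribution is a negative answer. There are networks of $n$ peers, with at most four clauses of length at most three per peer, on which forwarding finds the only answer with at most $2n$ messages, while splitting needs $2^{\sqrt{2n}-2}$ recombinations. The bound holds for every schedule and every cache indexed by literals. The networks encode ordinary Somewhere schemas. One of them has 991 peers and needs more than $8\cdot10^{12}$ recombinations.

The second contribution concerns networks without cycles. On trees of $N$ peers with $k$ shared variables each, under the path condition of Adjiman et al., the worst-case cost with these caches is $N^{\Theta(k)}$. The hard instances have resolution proofs of size $2^{O(k)}N$.

The third contribution concerns a more radical change. Results are retrieved by any part of the history, and reasoning may resume from any literal of the history. This makes our first networks easy. A second construction shows that the cost can still be superpolynomial in that of resolution.

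Section 2 defines the cost model. Section 3 treats caches indexed by literals, and Section 4 the more general caches. Section 5 discusses earlier work, and Section 6 concludes.

## 2. Splitting and Recombination in Peer-to-peer Inference Systems

### 2.1 The Setting

A peer-to-peer inference system (P2PIS) is a family of clause sets, called *peers*, whose union is denoted by $T$. An edge of the *acquaintance graph* is labelled by a variable that its two ends share. The *path condition* requires that two peers with a variable in common be joined by a path whose edges all carry that variable.

Some variables are *targets*. An *answer* to a query literal $q$ is a clause $m$ on target variables which is a prime implicate of $T\cup\{q\}$ and is not implied by $T$.

We write $\bar l$ for the complement of a literal $l$. A *local clause* is a clause of one peer or a prime implicate of one peer. If no variable occurs in a peer with both signs, no resolution step is possible inside it, and its local clauses are just its own clauses. All our lower bounds use such peers, so unlimited local reasoning does not affect them.

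### 2.2 Split Derivations

**Definition 1 (Split derivation)** *A* split derivation *of a clause $m$ from $q$ is a finite rooted acyclic graph. Each node $s$ carries a literal $\ell(s)$ and a clause $c(s)$, obtained by deleting $\overline{\ell(s)}$ from a local clause that contains it. The root carries $q$. Each literal $l$ of $c(s)$ is treated in one of three ways:*

- *it is* returned, *which requires $l\in m$;*
- *it is* closed, *which requires that every path from the root to $s$ contain a node carrying $\bar l$;*
- *it is* sent, *along an edge from $s$ to a node carrying $l$.*

*There are no other edges. The* size *is the number of nodes.*

Such a derivation is sound. In a model of $T\wedge q\wedge\neg m$ we could follow true literals from the root forever, because a true literal can be neither returned nor closed on such a path.

A node stands for one recombination, that is, one consequence of $\ell(s)$ assembled from consequences of the literals of $c(s)$. On our networks, DeCA's resolvents of $l$ at a peer $P$ are the clauses $c$ with $\bar l\vee c\in P$. Tracing an answer back, and ignoring messages that only relay a literal, therefore gives a split derivation that is a tree.

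Now let each consequence of $l$ be stored with the history literals used to close its branches. Let it be reused for any request for $l$ whose history contains those literals. We call this a *cache indexed by literals*. Tracing an answer back now gives an acyclic graph as in Definition 1. The minimum size thus bounds the number of recombinations from below, whatever the schedule, the pruning rules and the location of the cache. In proof-theoretic terms, a split derivation is a connection tableau in which equal subproofs are counted once.

Definition 1 also allows an unshared literal to be closed, which the printed algorithm does not. The difference matters. Take $P_1=\{\neg q\vee a,\ \neg q\vee b\}$ and $P_2=\{\neg a\vee\neg b\vee t\}$, with $a,b$ shared and $t$ the only target. DeCA discards the resolvent $\neg q$, which is neither shared nor a target, and so misses the answer $t$ although the path condition holds. We grant it the missing step.

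The next proposition shows that sharing adds real strength.

**Proposition 1** *There are instances with $O(n)$ clauses that have split derivations of size $O(n)$ but need tree-like resolution refutations of size $2^{\Omega(n/\log n)}$.*

Proof: Take an acyclic graph with $n$ vertices, in-degree at most two and one sink. Give each vertex two variables, and call it *on* if they differ. For each vertex $v$, write one clause against each assignment to $v$ and its predecessors in which $v$ is off and all the predecessors are on. Treat $q$ as one more vertex, whose predecessor is the sink and which is off when $q$ is true. Give each clause its own peer, and let $m$ be empty. For suitable graphs, the tree-like bound for these formulas is known (Urquhart, 2011).

A node of our derivation records a vertex $v$ known to be off, the values known for its predecessors, and the last literal received. No predecessor is known to be off. Complete these values to a forbidden assignment and split its clause. Literals on known variables are closed. Every other literal adds a known value. If that value turns a predecessor off, we move to this predecessor and keep only its two values. The process is acyclic and has $O(1)$ nodes per vertex. □

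### 2.3 Example

Consider four peers, with targets $t_u,t_w$ and query $\neg Q$:

- $P_1$ holds $\neg t_u\vee u^0\vee u^1$;
- $P_2$ holds $\neg t_w\vee w^0\vee w^1$;
- $P_3$ holds $\neg u^a\vee\neg w^b\vee g^{a\oplus b}$ for $a,b\in\{0,1\}$;
- $P_4$ holds $\neg g^0\vee Q$ and $\neg g^1\vee Q$.

Read $u^a$ as "$u$ has value $a$". The answer is $\neg t_u\vee\neg t_w$: if $u$ and $w$ have values then so does $g$, and it does not matter which.

Splitting has to deal with the values. Let us follow the literals that are true when $u=1$ and $w=0$. The query yields $\neg g^0$, for which $P_3$ may split $\neg u^0\vee\neg w^0$. The true literal $\neg u^0$ goes to $P_1$, which returns $\neg t_u$ and sends $u^1$. Now $P_3$ must split either $\neg w^0\vee g^1$ or $\neg w^1\vee g^0$, which amounts to guessing $w$. After the right guess, the true literal $g^1$ moves towards the query. After the wrong guess, the true literal $\neg w^1$ moves back to a source.

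In a deep circuit, one wrong guess sends the branch all the way back. Reaching the query then takes a long run of right guesses, and a stored result contains only one such run.

## 3. Caches Indexed by Literals

### 3.1 An Exponential Lower Bound

A *circuit* $\Gamma$ is an acyclic graph with a single sink $o$, which is a gate. Its sources are *inputs*. Each *gate* $g$ computes a non-constant Boolean function $f_g$ of its predecessors $u_1,\dots,u_r$. The theory $T(\Gamma)$ consists of the following clauses:

$$
\begin{array}{ll}
\neg t_u\vee x_u^0\vee x_u^1 & \text{for each input } u,\\[2pt]
\neg x_{u_1}^{a_1}\vee\dots\vee\neg x_{u_r}^{a_r}\vee x_g^{f_g(a)} & \text{for each gate } g \text{ and each } a\in\{0,1\}^r,\\[2pt]
\neg x_o^0\vee Q,\quad \neg x_o^1\vee Q & \text{(the query clauses).}
\end{array}
$$

The targets are the $t_u$, and the query is $\neg Q$. Let $m=\bigvee_u\neg t_u$.

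**Proposition 2** *The clause $m$ is the only answer. It has a resolution derivation with $2^{r+1}-2$ steps for each gate with $r$ predecessors, and three further steps.*

Proof: Let $D_v$ be the disjunction of $x_v^0$, $x_v^1$ and the literals $\neg t_u$ for the inputs $u$ with a path to $v$. For an input, $D_v$ is given. For a gate, resolve its clauses with $D_{u_r},\dots,D_{u_1}$ in turn. This gives $D_g$ in $2^r+\dots+2$ steps. The query clauses and $\neg Q$ then turn $D_o$ into $m$.

Conversely, take an assignment to the targets with some $t_u$ false. Make $x_v^0,x_v^1$ false for $u$ and all nodes reachable from it, and true elsewhere. With $Q$ false, this is a model. So the projection of $T(\Gamma)\wedge\neg Q$ on the targets is exactly $m$. Finally, the all-true assignment shows that $T(\Gamma)\not\models m$. □

**Theorem 1** *For every $h\ge1$ there is a P2PIS with $n=\binom{h+2}{2}+1$ peers, satisfying the path condition, in which every peer has at most four acquaintances and at most four clauses, of length at most three. It has a query with a single answer. This answer is derivable in at most $6n$ resolution steps, but every split derivation of it has size at least $2^h\ge2^{\sqrt{2n}-2}$.*

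Proof: The nodes of $\Gamma$ are the intervals $[i,j]$ with $0\le i\le j\le h$. The node $[i,i]$ is an input, with value $\alpha_i$. For $i<j$, the node $[i,j]$ is the exclusive or of $[i,j-1]$ and $[i+1,j]$.

Give each node a peer that holds its clauses and shares $x_v^0,x_v^1$ with its successors. One more peer, attached to the sink, holds the query clauses. Proposition 2 gives the resolution bound. In that derivation each peer just forwards $D_v$ to at most two neighbours.

By induction, the value of $[i,j]$ is a linear form in $\alpha_i,\dots,\alpha_j$ over $\mathbb F_2$, in which $\alpha_i$ and $\alpha_j$ have coefficient 1. In particular the output is balanced. Along a path from an input to the sink, the interval gains one endpoint at each step. The values on the path therefore determine $\alpha_0,\dots,\alpha_h$ one after another. These values are in turn determined by those of the predecessors of the gates on the path. So Lemma 1 below applies with $p=h+1$. Finally, $2n=h^2+3h+4\le(h+2)^2$. □

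**Lemma 1** *Let the inputs of $\Gamma$ be uniformly random, and suppose that the output is balanced. Suppose that, for every path from an input to $o$, the tuple of values of all predecessors of its gates takes each value with probability at most $2^{-p}$. If the local clauses are those of $T(\Gamma)$, then every split derivation of $m$ from $\neg Q$ has size at least $2^{p-1}$.*

Proof: For an input vector $\alpha$, define an assignment $\sigma_\alpha$. Every $t_u$ is true, $Q$ is false, and $x_v^a$ is true exactly when $v$ has value $a$. This assignment falsifies $m$ and one query clause. It satisfies all other clauses.

Fix a split derivation. The clause at its root is $\neg x_o^a$ for some $a$, and it is true under $\sigma_\alpha$ for half of the vectors $\alpha$. For each such $\alpha$ we walk from the root as follows. At a node $s$, choose a true literal of $c(s)$, *a negative one whenever possible*. It is not returned, since $m$ is false. It is not closed, since all literals carried by the walk are true. Hence it is sent, and we follow its edge.

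The walk stops at a node that uses the false query clause. This node is not the root, and no other node carries $\neg Q$, because $\neg Q$ occurs in no clause. So the walk ends with a positive literal $x_o^{a'}$, whereas its first literal after the root is negative.

Let $s_\alpha$ be the last node of the walk that carries a negative literal, say $\neg x_v^b$. The local clause used there contains $x_v^b$, and $b$ is not the value of $v$. Suppose that $v$ is a gate. Then this clause names a wrong value for some predecessor, so it contains a true negative literal. The walk would have chosen such a literal, contrary to the choice of $s_\alpha$. Hence $v$ is an input.

From $s_\alpha$ on, the walk chooses only positive literals, and each clause $c(s)$ that it meets has just one positive literal. *The rest of the walk is therefore determined by the node $s_\alpha$ alone.* It traces a path from $v$ to $o$ in $\Gamma$ and uses one clause of each gate on that path. All negative literals of these gate clauses are false: one is the complement of the literal received, and the others were not chosen. So these clauses name the true values of all predecessors of the gates on the path.

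By hypothesis, a given node can thus be $s_\alpha$ for at most a fraction $2^{-p}$ of all vectors. Since $s_\alpha$ is defined for half of them, there are at least $2^{p-1}$ nodes. □

The lower bound of Theorem 1 also holds with only two peers. Group the nodes $[i,j]$ by the parity of $j-i$, and count the query clauses as level $h+1$. Neither group contains a variable with both signs, so the local clauses are unchanged.

The theory also encodes a Somewhere schema. The $t_u$ are extensional classes, declared by $t_u\sqsubseteq x_u^0\sqcup x_u^1$. The mappings are $x_u^a\sqcap x_w^b\sqsubseteq x_g^{a\oplus b}$ and $x_o^a\sqsubseteq Q$. The answer says that the intersection of all extensional classes is a rewriting of $Q$. For $h=43$ there are 991 peers, and this rewriting costs at least $2^{43}$ recombinations.

### 3.2 Tree-shaped Networks

Call a P2PIS *tree-shaped* if it satisfies the path condition and its acquaintance graph becomes a tree when parallel edges are merged.

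**Theorem 2** *Consider tree-shaped systems of $N$ peers in which each peer has at most $k$ shared variables.*

1. *Every answer other than the query itself has a split derivation of size at most $(2N)^k$.*
2. *If $k\ge6$ and $N\ge4$ is a power of two, some such system has a query whose only answer takes $2^{O(k)}N$ resolution steps but needs split derivations of size at least $\frac12N^{\lfloor k/6\rfloor}$.*

Proof: **Upper bound:** Let $m\ne q$ be an answer. It does not contain $q$, since it is prime. It does not contain $\bar q$, since $T\not\models m$. Starting from the partial assignment $q\wedge\neg m$, we build a decision tree. We maintain a subtree $U$ of peers whose union is inconsistent with the current assignment. Initially $U$ is the whole network.

Choose a peer $P$ of $U$ whose removal leaves components with at most $|U|/2$ peers, and query its unassigned shared variables. By the path condition, $P$ and these components now have pairwise disjoint sets of unassigned variables. So one of them is inconsistent with the assignment. If it is $P$, a prime implicate of $P$ is false and we stop. Otherwise we continue with that component.

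There are at most $\log_2N+1$ rounds, hence at most $(2N)^k$ leaves. Lemma 2 below concludes the argument.

**Lower bound:** Let $b=\lfloor k/6\rfloor$ and $N=2^{h+1}$, and take a complete binary tree of height $h$. Each vertex $v$ has circuit nodes $(v,1),\dots,(v,b)$, except that the root has only the first. At the leaves these are inputs. Elsewhere, $(v,i)$ has all $2b$ nodes of the two children as predecessors, and its value is the exclusive or of the two with index $i$.

Use one peer per vertex and one for the query clauses. Each peer shares at most $6b$ variables, and none contains a variable with both signs. Proposition 2 gives the resolution bound.

On a path from an input to the sink, the first gate reads the $b$-bit vectors of two leaves. Each later gate reads the sum of the leaf vectors of a new, disjoint subtree. These $h+1$ vectors are independent and uniform. Lemma 1 with $p=b(h+1)$ gives the bound $N^b/2$. □

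The next lemma is in substance the simulation of atomic cut by folding up (Letz, Mayr, & Goller, 1994). We prove the form that we need.

**Lemma 2** *Suppose that $T\not\models m$ and that the variable of $q$ does not occur in $m$. Consider a decision tree with $L$ leaves on the variables outside $q$ and $m$. If each leaf is labelled by a local clause falsified by its branch together with $q\wedge\neg m$, then $m$ has a split derivation from $q$ of size at most $L$.*

Proof: Take such a tree with as few leaves as possible, and label each edge by the literal it makes true. Below an edge labelled $l$, some leaf clause contains $\bar l$, since otherwise the subtree could replace its parent. Add an edge labelled $q$ above the root. It has the same property, because $T\not\models m$.

We partition the edges into paths, starting with the top edge. From an edge $e$ labelled $l$, go down to a leaf whose clause is $\bar l\vee c$. Call $e$ the *head* of this path, and create a node $s_e$ carrying $l$ and $c$. Repeat from every edge that hangs off the path. This creates one node per leaf.

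Let $l'$ be a literal of $c(s_e)$. If it is in $m$, return it. Otherwise $\bar{l'}$ labels an edge $f$ on the branch to the leaf of $s_e$. If $f$ is a head, close $l'$. If not, its sibling $f'$ is a head labelled $l'$, and we send $l'$ to $s_{f'}$.

Draw each head to the left of its sibling. Sending then always moves to a leaf further left, so the graph is acyclic.

It remains to justify the closed literals. A node that sends to $s_{f'}$ has its leaf below the sibling of $f'$. So if $f'$ is strictly below a head $f$, the sender also has its leaf below $f$. The set of nodes with leaves below $f$ can therefore be entered only at $s_f$. Hence every path from the root to $s_e$ passes through $s_f$, as required. Finally, delete the unreachable nodes. □

## 4. Caches Indexed by Histories

Lemma 1 relies on the fact that a branch must continue from its last literal. We now drop this requirement. We ask only that the clause being split be shortened by some literal of the history.

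**Definition 2 (Nogood derivation)** *A* nogood derivation *of $m$ from $q$ is a sequence $H_1,\dots,H_L=\{q\}$ of sets of literals such that, for each $i$, some local clause $C$ satisfies both conditions below:*

- *$C$ contains the complement of a literal of $H_i$;*
- *for each $l\in C$, either $l\in m$, or $\bar l\in H_i$, or $H_j\subseteq H_i\cup\{l\}$ for some $j<i$.*

Each $H_i$ is a cache entry, stating that $T\wedge H_i\models m$.

A split derivation gives a nogood derivation of the same size. Working upwards, let $H(s)$ consist of $\ell(s)$, the complements of the literals closed at $s$, and the sets $H(s')\setminus\{\ell(s')\}$ for the successors $s'$ of $s$. By induction, every literal of $H(s)$ occurs on every path to $s$. So the root receives $\{q\}$.

The new model is exponentially stronger. In the network of Theorem 1, assume $\neg x_g^0$ and $\neg x_g^1$, and split the four clauses of $g$ one after another. Every outcome denies both values of some predecessor. So each entry $\{\neg x_g^0,\neg x_g^1\}$ costs $O(1)$ further entries, and the answer costs $O(n)$. A different construction is needed.

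### 4.1 The Construction

Tseitin formulas on 3-regular expanders need resolution width linear in their number of variables (Ben-Sasson & Wigderson, 2001). So do their minimally unsatisfiable subsets. The characterization of width by Atserias and Dalmau (2008) turns this into the following fact.

There is $\varepsilon>0$ such that, for all large $k$, some minimally unsatisfiable 3-CNF $G_0$ has at most $k$ variables, each occurring $O(1)$ times, and admits a family $\mathcal A_0$ of partial assignments with these properties:

- it contains the empty assignment and is closed under restriction;
- no member falsifies a clause;
- a member with fewer than $\varepsilon k$ variables extends within the family to any further variable.

Replace each variable of $G_0$ by the exclusive or of a *pair* of new variables. Expand each clause into at most eight clauses of length at most six, and call the result $G$. It is unsatisfiable and has $\Theta(k)$ literal occurrences. Fix one clause of $G_0$, and call the clauses that come from it *entry clauses*.

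A *seed* $\omega$ chooses one variable of each pair and fixes its value. The unfixed variables then correspond to those of $G_0$, up to sign. By minimality, the non-entry clauses of $G$ have a model that agrees with $\omega$.

Let $\mathcal A_\omega$ consist of the partial assignments that agree with $\omega$ and whose unfixed variables induce a member of $\mathcal A_0$. This family has the three properties above, for $G$.

For a set $R$ of variables of $G$, let $N(R)$ consist of the variables of the entry clauses and of the clauses that meet $R$. It contains $R$ and has size $O(|R|+1)$. Fix an integer $t=\Theta(k)$ such that $|N(R)|\le\varepsilon k$ whenever $|R|\le t$.

For a variable $a$ and a literal $b$ on another variable, we define a theory $K_d(a,b)$. Let $K_0(a,b)=\{\neg a\vee b\}$. For $d\ge1$, take a fresh copy of $G$. For each of its clauses $C$, the theory $K_d(a,b)$ contains:

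- the *main clause* $b\vee\bigvee_{l\in C}a_{C,l}$, on fresh variables $a_{C,l}$, with $\neg a$ added if $C$ is an entry clause;
- for each $l\in C$, a fresh copy of $K_{d-1}(a_{C,l},l)$, called a *link*. The variable of $l$ is the *owner* of this link.

The clauses of $G$ themselves are not included. All variables other than those of $a$ and $b$ are *inner*.

A seed $\omega$ for $K_d$ consists of a seed for every copy of $G$. Whenever it fixes $l$, it also fixes $a_{C,l}$ to the value of $l$. An *$\omega$-model* is a model that agrees with $\omega$ on the inner variables.

**Proposition 3** *For every seed $\omega$ and each $\beta\in\{0,1\}$, the theory $K_d(a,b)$ has an $\omega$-model with $a=b=\beta$. The clause $\neg a\vee b$ is derivable with $2^{O(k)}$ resolution steps per copy of $G$.*

Proof: Both claims are clear for $d=0$. For $d\ge1$, take a model of the non-entry clauses that agrees with $\omega$. Give each $a_{C,l}$ the value of $l$, and extend to the links by induction. The main clauses of entry clauses contain $\neg a\vee b$, so they are true. The other main clauses contain a true $a_{C,l}$.

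For the derivation, obtain each $\neg a_{C,l}\vee l$ by induction and resolve it into its main clause. This gives the clauses of $G$, with side literals among $\neg a$ and $b$. A refutation of $G$ with $2^{O(k)}$ steps then yields a subclause of $\neg a\vee b$. By the first claim it is the whole clause. □

### 4.2 A Superpolynomial Lower Bound

**Theorem 3** *For infinitely many $n$ there is a P2PIS with $n$ peers, satisfying the path condition, in which each peer holds one clause of length at most eight. It has a query with a single answer. This answer is derivable in $n^{O(1)}$ resolution steps, but every nogood derivation of it has length $n^{\Omega(\log n/\log\log n)}$.*

Proof: Take $K_d(a,b)$ with $d=\lfloor k/\log_2k\rfloor$. Use one peer per clause, and let all common variables be shared. The query is $a$, and $b$ is the only target. Since each copy of $G$ has $\Theta(k)$ links, $\log n=\Theta(k)$. By Proposition 3, the only answer is $b$, and it takes $n^{O(1)}$ resolution steps.

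Fix a nogood derivation and a seed $\omega$, and let $\mathcal F_d$ be the family given by Lemma 3 below. Start at $H_L=\{a\}$. Suppose that $H_i\setminus\{a\}$ belongs to $\mathcal F_d$ and has fewer than $dt$ elements. Apply (F2) to the clause that justifies $H_i$, obtaining an inner literal $l$. It is not $b$, and $\bar l\notin H_i$ by (F1). So some earlier $H_j$ is contained in $H_i\cup\{l\}$, and $H_j\setminus\{a\}$ belongs to $\mathcal F_d$.

The index cannot decrease forever. Hence, for every seed, some entry has at least $dt$ inner literals, on distinct variables, all of which agree with the seed.

Now choose the seed uniformly at random. Each inner variable is attached to one pair: it is a member of the pair, or it is some $a_{C,l}$ with $l$ on the pair. Only $O(1)$ variables are attached to each pair. So a set of $dt$ inner literals meets $\Omega(dt)$ pairs. Select one of its literals for each such pair. The seed falsifies each selected literal with probability $1/4$, independently.

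A given entry of this size thus agrees with the seed with probability $2^{-\Omega(dt)}$. Therefore
$$L\ \ge\ 2^{\Omega(dt)}\ =\ 2^{\Omega(k^2/\log k)}\ =\ n^{\Omega(\log n/\log\log n)}.\qquad\square$$

**Lemma 3** *For every seed $\omega$ of $K_d(a,b)$ there is a family $\mathcal F_d$ of sets of inner literals, containing $\emptyset$ and closed under subsets, such that:*

- *(F1) every member is true in some $\omega$-model with $a=b=1$;*
- *(F2) if $H\in\mathcal F_d$, $|H|<dt$, and a clause $D$ of $K_d(a,b)$ contains the complement of a literal of $H\cup\{a\}$, then $D$ has an inner literal $l$ with $H\cup\{l\}\in\mathcal F_d$.*

The idea is that a new variable of $G$ can be reached only by crossing a link. Crossing takes $(d-1)t$ literals, which leaves too few to remember much about $G$.

Proof: Let $\mathcal F_0=\{\emptyset\}$, for which (F2) is vacuous. Let $d\ge1$. For a link $B=K_{d-1}(a_{C,l},l)$, write $H_B$ for the literals of $H$ on $a_{C,l}$ and on the inner variables of $B$. Each link has its own family $\mathcal F_{d-1}$.

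Put $H$ in $\mathcal F_d$ if it has a *witness* $(R,\rho)$. Here $R$ is a set of at most $t$ variables of the top copy of $G$, and $\rho\in\mathcal A_\omega$ has domain $N(R)$. A link is *open* if its owner is in $R$. We require:

1. every literal of $H$ on a variable of the top copy of $G$ has its variable in $R$ and is true under $\rho$;
2. if $B$ is open, then $H_B$ is true in an $\omega$-model of $B$ with $a_{C,l}=l=\rho(l)$;
3. if $B$ is not open, then either $H_B=\emptyset$, or $\rho$ makes $l$ true and $H_B\setminus\{a_{C,l}\}\in\mathcal F_{d-1}$.

The empty set has a witness with $R=\emptyset$, and a witness for $H$ serves for its subsets.

For (F1), extend $\rho$ to all variables of $G$ in agreement with $\omega$, and give each $a_{C,l}$ the value of $l$. Every link has an $\omega$-model with these values in which $H_B$ is true. This follows from condition 2 for open links, from Proposition 3 when $H_B$ is empty, and from the inductive (F1) otherwise. The main clauses are satisfied by $b=1$.

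For (F2) there are three cases.

- *$D$ is the main clause of $C$.* Either $C$ is an entry clause, or $H$ contains some $\neg a_{C,l}$. In the latter case the corresponding link is open, by condition 3. Either way, all variables of $C$ lie in $N(R)$. As $\rho$ falsifies no clause, it makes some $l'\in C$ true. Add $a_{C,l'}$ to $H$. The witness remains valid.

- *$D$ belongs to an open link.* Add a literal of $D$ that is true in the model of condition 2. It is an inner literal of $K_d$, and the witness remains valid.

- *$D$ belongs to a link $B=K_{d-1}(a_{C,l},l)$ that is not open.* By condition 1, $H$ does not mention the owner of $B$. So $D$ contains the complement of a literal of $H_B$. Thus $H_B\neq\emptyset$, and $H'=H_B\setminus\{a_{C,l}\}$ belongs to $\mathcal F_{d-1}$. If $|H'|<(d-1)t$, the inductive (F2) supplies the required literal.

  Otherwise $H$ has at most $t-1$ literals outside $H'$, and we change the witness. Let $R'$ consist of the variables of the top copy of $G$ that occur in $H$, together with the owners of all links $B'$ with $H_{B'}\ne\emptyset$. Then $|R'|\le t$, and $R'\subseteq N(R)$ by conditions 1 and 3. Restrict $\rho$ to $R'$, and extend it within $\mathcal A_\omega$ to an assignment $\rho'$ on $N(R')$.

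  The pair $(R',\rho')$ is a witness for $H$. Condition 1 is clear. A link $B'$ with owner outside $R'$ has $H_{B'}=\emptyset$. A link $B'$ with owner in $R'$ satisfies condition 2: as before if it was open, by Proposition 3 if $H_{B'}$ is empty, and by the inductive (F1) otherwise. Now $B$ is open, and the previous case applies. □

## 5. Related Work

### 5.1 Related Work on Distributed Reasoning

Partition-based reasoning (Amir & McIlraith, 2000) passes derived clauses between theories. Inoue, Bourgne, and Okamoto (2011) extend it to complete distributed consequence finding. The short derivations of Proposition 2 pass clauses in this way. Langberg, Li, Mani Jayaraman, and Rudra (2019) prove topology-dependent communication bounds that hold for all protocols. Our bounds have a different purpose: they isolate the cost of one method on instances that need little communication.

### 5.2 Related Work on Tableaux and Resolution

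Closing a branch against its history is the reduction rule of model elimination (Loveland, 1968). Astrachan and Stickel (1992) studied caching for that calculus, and Plaisted (1994) analysed its benefits on propositional Horn sets. In Theorem 1, only the $h+1$ input clauses are not Horn. Rawson, Eisenhofer, and Kovács (2026) use constraint learning to reduce backtracking in connection tableaux. Our bounds concern the final proof, so they persist when all backtracking is removed.

The closest earlier results are those of Letz et al. (1994), who relate folding up to tableaux with atomic cut, and those of Ben-Sasson, Impagliazzo, and Wigderson (2004), who separate tree-like from general resolution by $2^{\Omega(n/\log n)}$. Together they give an exponential bound for connection tableaux with folding up. Its exponent is larger than ours, but by Proposition 1 tree-like bounds do not transfer to arbitrary sharing. We know of no earlier superpolynomial separation from resolution for the systems of Definitions 1 and 2.

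Other refinements with sharing have been separated from resolution, including negative resolution (see Buresh-Oppenheim & Pitassi, 2007) and $d$-way branching with nogoods (Hwang & Mitchell, 2005). These restrict inferences by the sign or type of a clause, and not by the history. Linear resolution (see Buss & Johannsen, 2016) reuses whole clauses, pending literals included, and we make no claim about it.

Our circuit theories are variants of pebbling formulas. Tracing a wrong value down to an input is a familiar device from refereed games. The use of exclusive-or substitution and random restriction to turn width into size is due to Alekhnovich and Razborov (see Ben-Sasson, 2009). The new arguments are the count of uninterrupted climbs in Lemma 1 and the nested links of Lemma 3.

## 6. Conclusion

Caching can shorten split-and-recombine reasoning exponentially, but neither kind of cache studied here brings it within a polynomial of resolution. With caches indexed by literals, the gap is exponential on simple Somewhere schemas, and the worst-case cost on tree-shaped networks is $N^{\Theta(k)}$. With caches indexed by histories, the gap is still superpolynomial. An algorithm that avoids these bounds needs an inference outside Definition 2, such as resolving two clauses that were each derived from several peers.

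We have not determined whether the exponent $\sqrt n$ of Theorem 1 can be raised, or whether the gap of Theorem 3 can be made exponential.
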